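\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\Eval}{\mathsf{Evaluate}}
\newcommand{\Impr}{\mathsf{Improve}}

\title{Tight Quasi-Polynomial Complexity Using Nested Policy Roll-outs for
Markovian Jump Linear Quadratic Control with Arbitrarily Many Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy optimization can control a Markovian jump linear system (MJLS) from simulated
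roll-outs, but its known guarantees grow with the number of modes, which is exponential for
networks and scenario trees. The known sampling bounds that avoid this dependence are
exponential in the horizon or in a power of the condition number. In this paper we determine
the simulation complexity of quadratic control of an MJLS with \textbf{arbitrarily many modes}.
Let $n$ bound the state and input dimensions, the scale of the data, and the cost of a given
stabilizing policy. We give a controller that is within a factor $1+1/n$ of optimal and makes
$n^{O(\log n)}$ simulator calls per step on average. We prove that $n^{\Omega(\log n)}$ calls
are necessary for every algorithm, even for a polynomial approximation factor. If the inputs
must be nonnegative, the problem stays convex but requires $2^{n^{\Omega(1)}}$ calls.
\end{abstract}

\section{Introduction}
A plant built from many unreliable parts can change its dynamics in a very large number of
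ways. A network of one hundred links, each of which fails and recovers at random, is an MJLS
with $2^{100}$ modes, although its state may have only a few dozen coordinates. The same
happens when the coefficients of a linear system follow a process with memory, since the mode
must then record the history. The optimal controller is still a mode-dependent linear feedback,
given by coupled Riccati equations \cite{Costa}. But there is one equation for each mode, so
neither the equations nor the controller can be written down. Simulating such a system usually
remains easy. Throughout, the current state and mode are observed.

A controller only ever needs the gain of the current mode. This raises the question that we
study: how much simulation does a near-optimal controller need, if the answer may not depend on
the number of modes? It is the linear quadratic case of a long-standing question in multistage
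stochastic programming. Shapiro and Nemirovski \cite{SN} argued that multistage convex programs
are intractable even at moderate accuracy, because the sample sizes of scenario methods grow
exponentially with the number of stages. For linear quadratic problems we know of no earlier
bound that excludes either polynomial or exponential complexity. We show that the answer is
neither of the two.

\subsection{Our work}
We start from the idea of Bhadu, Rathod and De \cite{BRD}. They improve the policy of an MJLS
using estimates gathered, mode by mode, from finitely many simulated roll-outs. The cost of a
stabilizing policy controls both the length of the roll-outs and the effect of estimation errors.
Their algorithm stores and updates the gains of all modes. We compute a gain only when a roll-out
reaches its mode, and we compute it from further roll-outs of earlier policies. The number of
modes then disappears from the analysis.

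Each round of improvement now multiplies the work by a polynomial, so the number of rounds is
what matters. We reduce it to $O(\log n)$. We penalize deviations from the given policy and lower
the penalty by a constant factor in each round. The optimal cost is analytic in the logarithm of
the penalty, so it can be extrapolated to the next round. Extrapolation raises an error $\beta$
to about $\beta^{4/7}$, and one policy improvement squares this error.

For the lower bound we hide one sign in the leaves of a tree, in such a way that any good first
input reveals it. Each level of the tree costs only a constant factor in conditioning, but
multiplies the number of queries needed by a power of the dimension.

\subsection{Summary of contributions}
\begin{itemize}
\item We give a $(1+\eps)$-optimal controller that makes
$n^{O(\log n+\log\log(2/\eps))}\eps^{-2}$ expected simulator calls per step
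(Theorem \ref{thm:upper}). There is no assumption on the number of modes, on mixing, or on
stationary probabilities.
\item We prove a matching lower bound of $n^{\Omega(\log n)}$ for all randomized algorithms
(Theorem \ref{thm:lower}). It holds even if the dynamics and the transition probabilities are known.
\item We prove that with nonnegative inputs every algorithm needs a number of calls exponential
in the number of stages (Theorem \ref{thm:cone}). This confirms the thesis of \cite{SN} for convex
quadratic programs in the simulator model.
\end{itemize}

\subsection{Related works}
Global convergence of policy gradient methods was proved for LQR in \cite{Fazel}. Jump systems
were treated with a known model in \cite{Porto} and from roll-outs in \cite{BRD}. The bounds for
jump systems involve the reciprocal of the smallest initial mode probability, which is at least
the number of modes. The identification and regret bounds of \cite{Sattar} also grow with that
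number. Our improvement step is the policy iteration step of Hewer \cite{Hewer}, which is the
Gauss--Newton step of \cite{Fazel,Porto}. Its sampled version for a single mode is analysed in
\cite{Krauth}.

Among methods that do not depend on the number of modes, sparse sampling \cite{KMN}, sample
average approximation \cite{SN} and dynamic stochastic approximation \cite{LanZhou} nest one layer
of sampling for each stage. In our class the effective horizon can be of order $n$, so such bounds
are exponential in $n$. Smoothness improves the dependence on the accuracy when the horizon or the
discount is fixed \cite{Grill,SyedWang}. In particular, the use of a coarse recursive estimate whose
error is then squared is due to \cite{Grill}. Gradient iterations can also be evaluated on demand
along a scenario tree \cite{ZhangJaillet}. The depth of the recursion is then governed by the number
of gradient steps, which here is a power of $n$. As for lower bounds, the one in \cite{Reaiche}
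concerns sample average approximation only. The lower bound of \cite{KMN} and the multistage
hardness result of \cite{DyerStougie} let the decisions steer the random process. In an MJLS the
mode cannot be steered, and the problem is convex in the input process.

Several of our tools are borrowed. Iterated roll-outs appear in \cite{Yan}, splitting of
trajectories in \cite{KahnHarris}, continuation of a policy in a cost parameter in \cite{Perdomo},
and stable extrapolation of analytic functions in \cite{Demanet}. One level of our first hard
instance is the Forrelation problem \cite{AA} in its extremal form. We adapt the idea of Girish
and Servedio \cite{GS} of using bent functions with a hidden subspace, and we recurse as in
\cite{BV}. The nearest lower bounds we know of are $n^{\Omega(\log\log n)}$ queries for certain
Boolean trees \cite{ZKH}, whose connection with effective resistance is explained in \cite{JK},
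and the bound of \cite{AKP} for locally solving positive definite systems on general graphs. Our
second hard instance combines Shamir's secret sharing \cite{Shamir} with the consistency test of
the sum-check protocol \cite{LFKN}. The proofs below do not rely on results from these papers.

\section{Preliminaries and Background}
\subsection{Notation}
We write $|x|$ and $\|x\|_1$ for the Euclidean and $\ell_1$ norms of a vector, and $\|X\|$ and
$\|X\|_F$ for the spectral and Frobenius norms of a matrix. For a random matrix,
$\|X\|_{\mathrm{rms}}=(\E\|X\|_F^2)^{1/2}$. The standard basis vectors are $e_a$, and $\preceq$ is
the semidefinite order. Logarithms written $\log$ are to base $2$.

\subsection{Markovian Jump Linear Systems}
The mode $\omega(t)$ is a Markov chain on a finite set $\Omega$ with transition probabilities
$p_{ij}$. The state $x_t\in\R^d$ and the input $u_t\in\R^k$ satisfy
\begin{equation}\label{eq:dyn}
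x_{t+1}=A_{\omega(t)}x_t+B_{\omega(t)}u_t .
\end{equation}
The cost is
\begin{equation}\label{eq:cost}
C=\E\sum_{t=0}^\infty c_{\omega(t)}(x_t,u_t),\qquad c_i(x,u)=x^\top Q_ix+u^\top R_iu .
\end{equation}
For a tuple $V=(V_i)_{i\in\Omega}$ put $\cE_i(V)=\sum_jp_{ij}V_j$. We are given a mean-square
stabilizing policy $u_t=-\bar K_{\omega(t)}x_t$. Its cost from $(\omega(0),x_0)=(i,x)$ is
$x^\top\bar P_ix$, where
\begin{equation}\label{eq:lyap}
\bar P_i=Q_i+\bar K_i^\top R_i\bar K_i+\bar\Gamma_i^\top\cE_i(\bar P)\bar\Gamma_i,
\qquad \bar\Gamma_i=A_i-B_i\bar K_i .
\end{equation}

\begin{definition}
For an integer $n\ge2$, the class $\cC(n)$ consists of the systems and policies $\bar K$ such that
$d,k\le n$ and, for all $i\in\Omega$,
\[
Q_i\succeq I,\qquad I\preceq R_i\preceq nI,\qquad \|B_i\|^2\le n,\qquad \bar P_i\preceq nI .
\]
\end{definition}

Nothing is assumed about $|\Omega|$. A problem on a finite scenario tree has this form: the modes
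are the nodes, followed by an absorbing mode with $A=B=0$. Since $\cE_i(\bar P)\succeq I$, equation
\eqref{eq:lyap} gives
\begin{equation}\label{eq:basic}
c_i(x,-\bar K_ix)+|\bar\Gamma_ix|^2\le n|x|^2,\qquad
\text{hence}\quad \|\bar K_i\|^2\le n,\quad\|\bar\Gamma_i\|^2\le n .
\end{equation}

For $\lambda\ge0$ we use the penalized stage cost
\[
c^\lambda_i(x,u)=c_i(x,u)+\lambda|u+\bar K_ix|^2 .
\]
By dynamic programming, its optimal cost over $T\ge1$ steps is a quadratic form
$x^\top P_i^{\lambda,T}x$. These forms increase with $T$. They lie between $|x|^2$ and
$x^\top\bar P_ix$, because $\bar K$ pays no penalty. Let $P_i^\lambda$ be the limit and put
$M_i^\lambda=\cE_i(P^\lambda)$. Then $I\preceq P_i^\lambda,M_i^\lambda\preceq nI$. Passing to the limit
in the recursion shows that the \emph{advantage}
\begin{equation}\label{eq:adv}
\adv_i^\lambda(x,u)=c_i^\lambda(x,u)+(A_ix+B_iu)^\top M_i^\lambda(A_ix+B_iu)-x^\top P_i^\lambda x
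\end{equation}
has minimum $0$ over $u$. If $u^*$ is the minimizer, then
\begin{equation}\label{eq:square}
\adv_i^\lambda(x,u)=(u-u^*)^\top\Psi_i^\lambda(u-u^*),\qquad
\Psi_i^\lambda=R_i+\lambda I+B_i^\top M_i^\lambda B_i .
\end{equation}
The optimal value of \eqref{eq:cost} from $(i,x)$ is $x^\top P_i^0x$.

\subsection{Problem Setup}
A \emph{simulator call} at a mode $i$ returns $A_i,B_i,Q_i,R_i,\bar K_i$ and a successor $j$ drawn
with probability $p_{ij}$. The draws are independent of each other and of the plant. A controller
observes $(\omega(t),x_t)$, makes calls, and chooses $u_t$. It may be randomized and may use
everything it has seen.

\paragraph{Control problem for an MJLS with arbitrarily many modes:}
\begin{align*}
\textit{minimize: }&\textit{the worst-case expected number of calls per step}\\
\textit{subject to: }&\textit{a. the system is an arbitrary member of }\cC(n)\\
&\textit{b. its data are available only through the simulator}\\
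&\textit{c. } C\le\varrho\,x_0^\top P^0_{\omega(0)}x_0\textit{ for every initial condition.}
\end{align*}
We call $\varrho$ the \emph{approximation factor}. Our algorithm makes calls only at the current
mode and at modes returned by earlier calls. Our lower bounds allow calls at any mode.

A model-free simulator takes $(i,x,u)$ and returns only the stage cost, the next state and the next
mode. The cost is quadratic and the dynamics are linear, so $O(n^2)$ such experiments recover
$A_i,B_i,Q_i,R_i$. Conversely, one of our calls can answer one experiment. With $\bar K$ supplied by
the user, all our results therefore hold in the model-free setting too.

\section{The Algorithm}
This section describes the controller and states the lemmas behind its guarantee. The proofs are in
the Appendix. Since a policy cannot be stored, we represent it by a procedure.

\begin{definition}\label{def:acc}
A \emph{gain sampler} $\cG$ takes a mode $i$ and, using fresh randomness, returns a matrix
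$K\in\R^{k\times d}$. It is \emph{$(\lambda,\beta)$-accurate} if for all $i$ and $x$
\begin{align}
c_i^\lambda(x,-Kx)+|(A_i-B_iK)x|^2&\le n^2|x|^2\quad\text{almost surely},\label{eq:bounded}\\
\E\,\adv_i^\lambda(x,-Kx)&\le\beta|x|^2 .\label{eq:accurate}
\end{align}
Its \emph{price} is the maximum over $i$ of its expected number of calls. We always include one call
that reads the matrices of mode $i$, so the price is at least $1$.
\end{definition}

\subsection{Description of Algorithm-1}
Algorithm \ref{alg:main} uses two subroutines. The first, $\Eval(i,\lambda,\cG,\beta)$, estimates
$M_i^\lambda$ from roll-outs of $\cG$ and is described in Section \ref{sec:eval}. The second,
$\Impr(i,\lambda,\widehat M)$, takes a symmetric matrix $\widehat M$, clips its eigenvalues to $[1,n]$
to obtain $\widetilde M$, and returns
\begin{equation}\label{eq:improve}
K=\big(R_i+\lambda I+B_i^\top\widetilde MB_i\big)^{-1}
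\big(B_i^\top\widetilde MA_i+\lambda\bar K_i\big).
\end{equation}
For a target accuracy $\eps\in(0,1]$ the parameters are
\begin{gather*}
h=\lceil\log(16n^6)\rceil,\qquad \beta_*=2^{-7h},\qquad
\lambda_r=2^{8h}e^{-r/(32h)},\qquad r_*=360h^2,\\
J=\lceil\log\log(2/\eps)\rceil,\qquad \beta_j=2^{-h}\eps^{2^{j-J}}\quad(0\le j\le J).
\end{gather*}
The indices $r=0,1,\dots$ are grouped into consecutive blocks of length $h$. For $r\ge h$ let $I(r)$
be the block preceding the one that contains $r$. The Lagrange weights that extrapolate from $I(r)$
to $r$ are
\[
w_{r,l}=\prod_{l'\in I(r)\setminus\{l\}}\frac{r-l'}{l-l'},\qquad l\in I(r).
\]

\begin{algorithm}[ht]
\caption{Policy improvement on demand for MJLS}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Sampler} $\cG_r(i)$ for $0\le r<h$: return $\bar K_i$.
\STATE \textbf{Sampler} $\cG_r(i)$ for $h\le r\le r_*$: return
\[
\Impr\Big(i,\ \lambda_r,\ \sum_{l\in I(r)}w_{r,l}\,\Eval(i,\lambda_l,\cG_l,\beta_*)\Big).
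\]
\STATE \textbf{Sampler} $\cH_0(i)$: return
$\Impr\big(i,0,\Eval(i,\lambda_{r_*},\cG_{r_*},\beta_*)\big)$.
\STATE \textbf{Sampler} $\cH_{j+1}(i)$ for $0\le j<J$: return
$\Impr\big(i,0,\Eval(i,0,\cH_j,\beta_j)\big)$.
\FOR{$t=0,1,2,\dots$}
\STATE Observe $(\omega(t),x_t)$, draw $K=\cH_J(\omega(t))$, and apply $u_t=-Kx_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The samplers $\cG_r$ remove the penalty, and the samplers $\cH_j$ refine the accuracy. A sampler in
one block calls only samplers in the preceding block. The recursion therefore has depth $O(h+J)$,
although it uses $O(h^2)$ values of the penalty.

\subsection{Estimating the expected cost-to-go}\label{sec:eval}
Under mean-square stability, much of the cost can come from rare mode sequences along which the
state is large. Ordinary roll-outs may then have infinite variance. We avoid this by splitting a
roll-out when the state grows and stopping it at random when the state shrinks.

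A \emph{particle} is a pair $(j,x)$ with $|x|=1$. It draws a fresh gain $K=\cG(j)$, pays
$c_j^\lambda(x,-Kx)$, and computes $y=(A_j-B_jK)x$. It then has $\lfloor|y|^2+U\rfloor$ children,
where $U$ is uniform on $[0,1)$, so the mean number of children is $|y|^2$. Each child is
$(j',y/|y|)$, with its own independent successor $j'$ of $j$. A \emph{roll-out from $(i,x)$} draws a
successor $j$ of $i$, starts the single particle $(j,x)$, and returns the total payment $Z$ of all
particles.

\begin{lemma}\label{lem:roll}
Let $\cG$ be $(\lambda,\beta)$-accurate with $\beta\le1/2$, and let $|x|=1$. A roll-out from $(i,x)$
has at most $2n$ particles in expectation, and
\[
0\le\E Z-x^\top M_i^\lambda x\le2n\beta,\qquad \E Z^2\le18n^7 .
\]
\end{lemma}

The routine $\Eval(i,\lambda,\cG,\beta)$ averages $\lceil18n^5\beta^{-2}\rceil$ independent roll-outs
for each of the $d^2$ unit vectors $e_a$ and $(e_a\pm e_b)/\sqrt2$, $a<b$. It returns a symmetric
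matrix $\widehat M$. The entry $\widehat M_{aa}$ is the average for $e_a$. The entry $\widehat M_{ab}$
is half the difference between the averages for $(e_a+e_b)/\sqrt2$ and $(e_a-e_b)/\sqrt2$.

\begin{lemma}\label{lem:eval}
Let $\cG$ be $(\lambda,\beta)$-accurate with $0<\beta\le1/2$ and price $S$. Then
$\Eval(i,\lambda,\cG,\beta)$ makes at most $76n^8\beta^{-2}S$ calls in expectation, and
$\|\widehat M-M_i^\lambda\|_{\mathrm{rms}}\le3n^2\beta$.
\end{lemma}

Note that no transition probability is ever estimated.

\subsection{Approximation and Perturbation Analysis}
We need three more facts: improvement squares the error, the cost-to-go can be extrapolated in the
penalty, and the two ends of the penalty path are easy to handle.

\begin{lemma}\label{lem:improve}
Suppose that for every $i$ the random symmetric matrix $\widehat M_i$ satisfies
$\|\widehat M_i-M_i^\lambda\|_{\mathrm{rms}}\le\eta$. Then the sampler
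$i\mapsto\Impr(i,\lambda,\widehat M_i)$ is $(\lambda,n^2\eta^2)$-accurate.
\end{lemma}

Together with Lemma \ref{lem:eval}, this is useful only when $\eta$ is polynomially small. Reusing
the estimate from the previous penalty would thus allow only polynomially small changes of
$\log\lambda$, and the recursion would have polynomial depth. The next lemma allows changes of
constant size.

\begin{lemma}\label{lem:extra}
For every $r\ge h$ and every mode $i$,
\[
\sum_{l\in I(r)}|w_{r,l}|\le8^h,\qquad
\Big\|M_i^{\lambda_r}-\sum_{l\in I(r)}w_{r,l}M_i^{\lambda_l}\Big\|\le n\,16^{-h}.
\]
\end{lemma}

The constants $8$ and $16$ do not depend on the horizon, the dimension or the chain. This is the
reason for the logarithmic depth.

\begin{lemma}\label{lem:ends}
For $\lambda>0$, the sampler $i\mapsto\bar K_i$ is $(\lambda,4n^4/\lambda)$-accurate, and
$\|M_i^\lambda-M_i^0\|\le2n^2\lambda$ for all $i$.
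\end{lemma}

\subsection{Guarantee for Algorithm-1}

\begin{theorem}[Main Result]\label{thm:upper}
There is an absolute constant $C_0$ with the following property. For every $n\ge2$, every
$\eps\in(0,1]$, every system in $\cC(n)$ and every initial condition, Algorithm \ref{alg:main}
satisfies
\[
C\le(1+\eps)\,x_0^\top P^0_{\omega(0)}x_0 .
\]
Its expected number of simulator calls at each step is at most
\[
n^{C_0(\log n+\log\log(2/\eps))}\,\eps^{-2}.
\]
In particular, $n^{O(\log n)}$ calls suffice for $\eps=1/n$.
\end{theorem}

The proof shows by induction that every $\cG_r$ is $(\lambda_r,\beta_*)$-accurate and every $\cH_j$
is $(0,\beta_j)$-accurate. It then multiplies the prices along the recursion.

\section{Lower Bounds}
The exponent $\log n$ cannot be improved by any method.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ such that the following holds for all large $n$. Every
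controller with approximation factor at most $n^{c_0}$ on $\cC(n)$ makes, for some system and
initial condition, at least $n^{c_0\log n}$ expected calls before its first input.
\end{theorem}

By Theorems \ref{thm:upper} and \ref{thm:lower}, the value of the problem in Section 2.3 is
$n^{\Theta(\log n)}$ for every approximation factor between $1+1/n$ and $n^{c_0}$. The next theorem
shows that convexity alone does not explain the upper bound.

\begin{theorem}\label{thm:cone}
Require all entries of $u_t$ to be nonnegative, and measure the approximation factor against the
constrained optimum. There is an absolute constant $c_1>0$ such that the following holds for all
large $n$. Every controller with factor at most $n^{c_1}$ on the systems in $\cC(n)$ with $\bar K=0$
makes, for some system and initial condition, at least $2^{n^{c_1}}$ expected calls before its first
input.
\end{theorem}

The instances in Theorem \ref{thm:cone} are strictly convex quadratic programs with $L$ decision
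stages, in which the input $0$ is always feasible. Their dimensions and coefficients are polynomial
in $L$, and they require more than $2^{L-1}$ calls. In both theorems the hard instances differ only
in the matrices $Q_i$ at the leaves of a known tree.

\section{Conclusion}
Computing the roll-out estimates on demand removes the number of modes from jump linear quadratic
control, and the resulting quasi-polynomial complexity is optimal. The constants in our exponents
are far apart, and we do not claim that Algorithm \ref{alg:main} is practical as it stands. The
instances of Theorem \ref{thm:lower} have state dimension polynomial in $n$. The exact complexity
for a fixed state dimension remains open.

\section{Appendix}

\subsection{Analysis of the roll-outs}

\begin{proof}[Proof of Lemma \ref{lem:roll}]
Condition on the first particle $(j,x)$, and put $V(j,x)=x^\top P_j^\lambda x\in[1,n]$. Every
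particle pays at least $1$. By \eqref{eq:bounded}, it pays at most $n^2$ and has at most $n^2$
children. Let $Z_t$ and $N_t$ be the total payment and the number of particles in generations
$0,\dots,t-1$. Let $Y_t$ be the sum of $V$ over generation $t$. For each $t$ these variables are
bounded, and $N_t\le Z_t$.

Consider a particle in mode $j'$ and condition on its gain. The expected sum of $V$ over its children
is $y^\top M^\lambda_{j'}y$. Summing \eqref{eq:adv} over the first $t$ generations and using
$\adv\ge0$ and \eqref{eq:accurate}, we obtain
\[
V(j,x)\le\E Z_t+\E Y_t\le V(j,x)+\beta\,\E N_t\le V(j,x)+\beta\,\E Z_t .
\]
Monotone convergence gives
\[
\E N_\infty\le\E Z\le\frac{V(j,x)}{1-\beta}\le V(j,x)+2n\beta\le2n .
\]
Since $\E Y_t\le n\,\E(N_{t+1}-N_t)\to0$, we also have $\E Z\ge V(j,x)$.

For the second moment, condition on the gain and the children of the first particle. Then $Z_t$ is a
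constant plus independent contributions of the children. Its conditional mean is at most
$n^2+n^2\cdot2n\le3n^3$. Its conditional second moment is therefore at most $9n^6$ plus the sum of the
second moments of those contributions. Induction on $t$, over all starting particles, gives
$\E Z_t^2\le9n^6\,\E N_t\le18n^7$. Let $t\to\infty$ and average over $j$ with weights $p_{ij}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:eval}]
By Lemma \ref{lem:roll}, each average has bias at most $2n\beta$ and standard deviation at most
$n\beta$. Hence each entry of $\widehat M-M_i^\lambda$ has root mean square at most $3n\beta$. There
are at most $n^2$ entries, which proves the error bound.

A particle uses one call to draw its mode and one run of $\cG$. Its existence is decided before that
run, which uses fresh randomness. So a roll-out makes at most $2n(1+S)\le4nS$ calls in expectation.
There are at most $n^2\cdot19n^5\beta^{-2}$ roll-outs.
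\end{proof}

\subsection{Analysis of improvement and extrapolation}

\begin{proof}[Proof of Lemma \ref{lem:improve}]
Clipping is the Frobenius projection onto the convex set $\{M:I\preceq M\preceq nI\}$, which contains
$M_i^\lambda$. Thus $\Delta=\widetilde M-M_i^\lambda$ satisfies $\|\Delta\|_{\mathrm{rms}}\le\eta$.

Let $K$ be given by \eqref{eq:improve}, and put $u=-Kx$ and $y=A_ix+B_iu$. This input minimizes
\begin{equation}\label{eq:greedy}
u'\longmapsto c_i^\lambda(x,u')+(A_ix+B_iu')^\top\widetilde M(A_ix+B_iu').
\end{equation}
Comparing it with $u'=-\bar K_ix$ and using \eqref{eq:basic} gives
\[
c_i^\lambda(x,u)+|y|^2\le c_i(x,-\bar K_ix)+n|\bar\Gamma_ix|^2\le n^2|x|^2,
\]
which is \eqref{eq:bounded}. By \eqref{eq:adv} and \eqref{eq:square}, the first-order condition for
\eqref{eq:greedy} is $\Psi_i^\lambda(u-u^*)+B_i^\top\Delta y=0$. Since
$\Psi_i^\lambda\succeq B_i^\top B_i$,
\[
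\adv_i^\lambda(x,u)=-\big(B_i(u-u^*)\big)^\top\Delta y\le\adv_i^\lambda(x,u)^{1/2}\,\|\Delta\|\,|y| .
\]
Hence $\adv_i^\lambda(x,u)\le n^2\|\Delta\|^2|x|^2$. Take expectations.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:extra}]
To bound the weights, shift the indices so that $I(r)=\{0,\dots,h-1\}$ and $h\le r\le2h-1$. The
numerator of $w_{r,l}$ is a product of $h-1$ distinct positive integers not exceeding $2h-1$, so it
is at most $(2h-1)!/h!$. The denominator has absolute value $l!\,(h-1-l)!$. Therefore
\[
\sum_l|w_{r,l}|\le\binom{2h-1}{h}2^{h-1}\le8^h .
\]

Now fix an initial mode $j$, a unit initial state $x$ and a horizon $T$. Write
$u_t=-\bar K_{\omega(t)}x_t+v_t$, where $v_t$ is a function of the mode history up to time $t$. These
sequences $v$ form a finite-dimensional Hilbert space with $\|v\|^2=\E\sum_{t<T}|v_t|^2$. The output
sequence $(Q_{\omega(t)}^{1/2}x_t,R_{\omega(t)}^{1/2}u_t)_{t<T}$ lies in a space of the same kind. It
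is affine in $v$, so we can write it as $\zeta+Gv$. Here $\|\zeta\|^2\le n$, because $v=0$ is the policy
$\bar K$. For $\lambda>0$,
\[
x^\top P_j^{\lambda,T}x=\min_v\big\{\|\zeta+Gv\|^2+\lambda\|v\|^2\big\}
=\big\langle\zeta,(I+GG^*/\lambda)^{-1}\zeta\big\rangle .
\]
Let $\mu_a\ge0$ be the eigenvalues of $GG^*$, and let $\zeta_a$ be the coordinates of $\zeta$ in an
orthonormal eigenbasis. With $\lambda=e^{-\theta}$ the last expression is
\[
\phi(\theta)=\sum_a\frac{\zeta_a^2}{1+\mu_ae^{\theta}} .
\]
If $|\operatorname{Im}\theta|<\pi/2$, every denominator has real part at least $1$. So $\phi$ is
analytic and bounded by $n$ in this strip. Cauchy's estimate on a disc of radius $1$ gives
$|\phi^{(h)}(\theta)|\le n\,h!$ for real $\theta$.

The points $\theta_l=-\ln\lambda_l$ are equally spaced with spacing $1/(32h)$. Hence
$|\theta_r-\theta_l|\le1/16$ for $l\in I(r)$. The remainder formula for Lagrange interpolation yields
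\[
\Big|\phi(\theta_r)-\sum_{l\in I(r)}w_{r,l}\,\phi(\theta_l)\Big|
\le n\prod_{l\in I(r)}|\theta_r-\theta_l|\le n\,16^{-h}.
\]
Let $T\to\infty$, average over $j$ with weights $p_{ij}$, and take the supremum over unit $x$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ends}]
Condition \eqref{eq:bounded} follows from \eqref{eq:basic}. At $u=-\bar K_ix$, half the gradient of
the advantage in $u$ is
\[
g=-R_i\bar K_ix+B_i^\top M_i^\lambda\bar\Gamma_ix,\qquad |g|\le(n^{3/2}+n^2)|x|\le2n^2|x| .
\]
By \eqref{eq:square} the advantage equals $g^\top(\Psi_i^\lambda)^{-1}g\le4n^4|x|^2/\lambda$.

For the second claim, note that $|u+\bar K_ix|^2\le2|u|^2+2n|x|^2\le2n\,c_i(x,u)$. So
$c_i\le c_i^\lambda\le(1+2n\lambda)c_i$, and therefore
$P_i^0\preceq P_i^\lambda\preceq(1+2n\lambda)P_i^0$. Use $P_i^0\preceq nI$ and average.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
We use $2^h\ge16n^6$ throughout, and $\|X\|_F\le n\|X\|$ for $d\times d$ matrices.

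\paragraph{Accuracy of $\cG_r$.}
We claim that $\cG_r$ is $(\lambda_r,\beta_*)$-accurate. For $r<h$ we have $\lambda_r\ge2^{8h-1}$, so
Lemma \ref{lem:ends} gives accuracy $8n^42^{-8h}\le\beta_*$. Let $r\ge h$ and assume the claim on
$I(r)$. By Lemmas \ref{lem:eval} and \ref{lem:extra} and the triangle inequality, the matrix
$\widehat M$ passed to $\Impr$ satisfies
\[
\|\widehat M-M_i^{\lambda_r}\|_{\mathrm{rms}}\le8^h\cdot3n^2\beta_*+n^216^{-h}=4n^22^{-4h}.
\]
Lemma \ref{lem:improve} gives accuracy $16n^62^{-8h}\le2^{-7h}=\beta_*$, which proves the claim.

\paragraph{Accuracy of $\cH_j$.}
Since $360/32>16\ln2$, we have $\lambda_{r_*}\le2^{-8h}$. By Lemmas \ref{lem:eval} and
\ref{lem:ends}, the estimate used by $\cH_0$ is within $3n^2\beta_*+2n^32^{-8h}\le4n^2\beta_*$ of
$M_i^0$ in the norm $\|\cdot\|_{\mathrm{rms}}$. Lemma \ref{lem:improve} gives accuracy
$16n^6\beta_*^2\le\beta_*$. The choice of $J$ ensures $\beta_0\ge2^{-h-1}\ge\beta_*$, so $\cH_0$ is
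$(0,\beta_0)$-accurate. If $\cH_j$ is $(0,\beta_j)$-accurate, Lemmas \ref{lem:eval} and
\ref{lem:improve} show that $\cH_{j+1}$ has accuracy
\[
9n^6\beta_j^2\le2^h\beta_j^2=\beta_{j+1}.
\]
Thus $\cH_J$ is $(0,\beta_J)$-accurate, where $\beta_J=2^{-h}\eps\le\eps/2$.

\paragraph{Cost of the controller.}
Let $C_T$ be the expected cost of the first $T$ steps. It is finite by \eqref{eq:bounded}. The gain at
time $t$ uses fresh randomness, so \eqref{eq:accurate} applies conditionally on the past. Summing
\eqref{eq:adv} over $t<T$ gives
\[
C_T\le x_0^\top P^0_{\omega(0)}x_0+\frac\eps2\sum_{t<T}\E|x_t|^2
\le x_0^\top P^0_{\omega(0)}x_0+\frac\eps2\,C_T .
\]
Use $(1-\eps/2)^{-1}\le1+\eps$ and let $T\to\infty$.

\paragraph{Number of calls.}
The samplers in the first block have price $1$. By Lemma \ref{lem:eval}, passing to the next block,
or from $\cG_{r_*}$ to $\cH_0$, multiplies the largest price by at most
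$77hn^8\beta_*^{-2}\le2^{17h}$. There are $360h+1$ such passages. Passing from $\cH_j$ to $\cH_{j+1}$
multiplies the price by at most
\[
77n^8\beta_j^{-2}\le2^{4h}\eps^{-2^{j+1-J}} .
\]
Since $\sum_{0\le j<J}2^{j+1-J}\le2$, the price of $\cH_J$ is at most
$2^{17h(360h+1)+4hJ}\eps^{-2}$. As $h=O(\log n)$, this is the stated bound. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
Let $L=\lfloor(\log n)/18\rfloor\ge1$ and $q=8^L$, so that $q^6\le n$. Let $\Fq$ be the field with $q$
elements. It has characteristic $2$, so a nontrivial additive character $\chi$ takes the values
$\pm1$. Define $F:\R^{\Fq^2}\to\R^{\Fq^2}$ by
\[
(Ff)(a',b')=\frac1q\sum_{a,b\in\Fq}\chi(aa'+bb')f(a,b).
\]
The sum $\sum_a\chi(at)$ is $q$ for $t=0$ and $0$ otherwise. Hence $F$ is orthogonal.

\begin{lemma}\label{lem:bent}
Let $\sigma,\tau\in\Fq$ and $g:\Fq\to\{\pm1\}$. Put $f(a,b)=\chi\big(a(t+\tau)\big)g(t)$, where
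$t=b+\sigma a$. Then $(Ff)(a',b')=\chi(t'b')\,g(t')$, where $t'=a'+\sigma b'+\tau$.
\end{lemma}
\begin{proof}
Substituting $b=t+\sigma a$ gives
\[
(Ff)(a',b')=\sum_t\chi(tb')g(t)\cdot\frac1q\sum_a\chi\big(a(a'+\sigma b'+\tau+t)\big).
\]
The inner average is $1$ for $t=t'$ and $0$ otherwise.
\end{proof}

\paragraph{A tree of signs.}
Take a tree of depth $L$ in which each internal node $v$ has the $2q^2$ children $(v,0,j)$ and
$(v,1,j)$, $j\in\Fq^2$. The root gets a uniform sign $s$. Each internal node $v$ independently draws a
uniform \emph{key} $(\sigma_v,\tau_v)\in\Fq^2$ and a uniform table $g_v:\Fq\to\{\pm1\}$, and forms
$f_v$ as in Lemma \ref{lem:bent}. If $v$ has sign $s_v$, its children get the signs
\[
s_{(v,0,j)}=f_v(j),\qquad s_{(v,1,j)}=s_v\,(Ff_v)(j).
\]
For $j=(a,b)$, the \emph{label} of $(v,0,j)$ is $b+\sigma_va$, and the label of $(v,1,j)$ is
$a+\sigma_vb+\tau_v$. We use two properties.
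\begin{enumerate}
\item[(a)] Two given distinct children of $v$ have the same label with probability at most $1/q$.
For children of the same type, at most one $\sigma_v$ makes the labels equal. For children of different
types, exactly one $\tau_v$ does so for each $\sigma_v$.
\item[(b)] Given $s_v$ and the key, children with distinct labels have independent uniform signs.
Indeed, by Lemma \ref{lem:bent} the sign of a child is a fixed sign times the value of $g_v$ at its label.
\end{enumerate}
Let $Y$ be a set of leaves. A leaf is \emph{exposed} by $Y$ if it belongs to $Y$. An internal node is
exposed if two of its exposed children have the same label. Whether $v$ is exposed depends only on $Y$
and the keys in the subtree of $v$.

\begin{lemma}\label{lem:hide}
Fix all keys and a set $Y$ that does not expose $v$. The conditional law, given $s_v$, of the signs of
the leaves of $Y$ in the subtree of $v$ does not depend on $s_v$. If $v$ is internal, this law is
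unchanged when the children of $v$ are given independent uniform signs instead.
\end{lemma}
\begin{proof}
Use induction on the height of $v$. An unexposed leaf is not in $Y$, so there is nothing to prove. Let
$v$ be internal. Given the signs of its children, their subtrees are independent. By induction, an
unexposed child contributes a law that does not depend on its sign. The exposed children have distinct
labels, so by (b) their signs are independent and uniform, whatever $s_v$ is.
\end{proof}

\begin{lemma}\label{lem:query}
A randomized algorithm that reads leaf signs adaptively, and guesses $s$ with error probability at most
$1/4$, reads at least $2^{L^2-L-1}$ leaves in expectation.
\end{lemma}
\begin{proof}
First fix the internal randomness. The algorithm is then a decision tree that reads each leaf at most
once. We let it stop on any sequence of answers that cannot occur. Let $Y$ be the set of leaves that it
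reads. Given the keys, Lemma \ref{lem:hide} shows that a complete run which does not expose the root has
the same probability for $s=1$ and for $s=-1$. Hence
\begin{equation}\label{eq:err}
\Prob(\text{error})\ge\tfrac12\,\Prob(\text{the root is not exposed}).
\end{equation}

Fix an internal node $v$ and put $m=2^L$. Each query exposes at most one new child of $v$. List the
children of $v$ in the order in which they become exposed, and let $X_v$ be the final length of the list.
Let $E_v$ be the event that two of its first $\min(m,X_v)$ members have the same label.

Compare the true experiment with a modified one, in which the children of $v$ get independent uniform
signs. The key of $v$ is still drawn and still defines the labels. In both experiments, truncate the run
just before the answer to the query that first exposes $v$, if there is such a query. The answered
queries of a truncated run do not expose $v$. Given the keys, the sign $s_v$ and the signs outside the
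subtree of $v$ have the same law in both experiments, and the subtree depends on them only through $s_v$.
So by Lemma \ref{lem:hide} the keys and the truncated run have the same joint law in both experiments.
They determine the events $E_v$ and $\{X_v\ge1\}$.

In the modified experiment the whole list is independent of the key of $v$. Property (a) and a union
bound give $\Prob(E_v)\le(m^2/q)\,\Prob(X_v\ge1)$ there, and hence also in the true experiment. If $v$ is
exposed, then $E_v$ occurs or $X_v>m$. Since $q=m^3$,
\[
\Prob(v\text{ is exposed})\le\Big(\frac{m^2}q+\frac1m\Big)\E X_v=2^{1-L}\,\E X_v .
\]
Summing over one level, the expected number of exposed nodes at that level is at most $2^{1-L}$ times the
expected number at the next level. Therefore
\begin{equation}\label{eq:exposed}
\Prob(\text{the root is exposed})\le2^{L-L^2}\,\E|Y| .
\end{equation}
Average \eqref{eq:err} and \eqref{eq:exposed} over the internal randomness. An error probability of at most
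$1/4$ forces the root to be exposed with probability at least $1/2$, and the lemma follows.
\end{proof}

\paragraph{The system.}
The modes are the nodes of the tree, a start mode and an absorbing end mode. The chain moves from the start
to the root, from an internal node to a uniform child, and from a leaf to the end. The state is
$x=(\alpha,\gamma,z)\in\R\times\R\times\R^{q^2}$, and $u\in\R^{q^2}$. Each node reads a pair of numbers
from the state:
\begin{gather*}
\Pi_{\mathrm{root}}x=(\alpha,\gamma),\qquad \Pi_{(v,0,j)}x=(\alpha,\,qz_j),\qquad
\Pi_{(v,1,j)}x=\big(\gamma,\,q(Fz)_j\big).
\end{gather*}
The \emph{defect} at a node $v$ is $D_v(x)=(\Pi_vx)_2-s_v(\Pi_vx)_1$. Write $u^{(1)}$ for the first
coordinate of $u$. The next state is
\[
x^+=\begin{cases}
(\alpha,u^{(1)},0)&\text{in the start mode},\\
(\Pi_vx,\,u)&\text{at an internal node }v,\\
0&\text{at a leaf and in the end mode}.
\end{cases}
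\]
The stage cost is $|x|^2+|u|^2$, with the extra term $qD_v(x)^2$ at a leaf $v$. We take $\bar K=0$.

This system belongs to $\cC(n)$. Its dimensions are at most $q^2+2$, and $\|B_i\|\le1$ and
$\|\Pi_v\|\le q$. With zero input, $z$ vanishes after one step, and from then on $|x_t|$ does not increase.
So $|x_t|\le q|x_0|$ for all $t$, and at most $L+2$ states are nonzero. Since $D_v(x)^2\le2q^2|x|^2$,
\[
\bar P_i\preceq\big((L+2)q^2+2q^5\big)I\preceq q^6I .
\]
Only the leaf costs depend on the signs, so a simulator call reveals at most one leaf sign.

Suppose that the system is at an internal node $v$, with $\Pi_vx=(\alpha,\gamma)$, and that the input is $u$.
Recall that $F$ is orthogonal and $|f_v|^2=q^2$. The mean squared defect at the next mode is
\begin{equation}\label{eq:sound}
\frac{|qu-\alpha f_v|^2+|qu-s_v\gamma f_v|^2}{2q^2}\ \ge\ \frac{(\alpha-s_v\gamma)^2}{4}=\frac{D_v(x)^2}{4}.
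\end{equation}
If $D_v(x)=0$, the input $u=\alpha f_v/q$ makes the defect zero at every child.

Begin in the start mode with $x_0=(1,0,0)$. A controller that knows all the signs can choose $u_0=se_1$, and
then $u=\alpha f_v/q$ at each internal node. All defects vanish, both entries of each pair are $\pm1$, and
$|u|=1$. So the optimal cost is at most $2+4L+3=4L+5$.

For an arbitrary controller the defect at the root is $u_0^{(1)}-s$. Let $\hat s=1$ if $u_0^{(1)}\ge0$ and
$\hat s=-1$ otherwise. Apply \eqref{eq:sound} at each of the $L$ levels. The cost, averaged over the random
instance, is at least
\[
q\,4^{-L}\,\E\big(u_0^{(1)}-s\big)^2\ge2^L\,\Prob(\hat s\ne s).
\]
If the approximation factor is at most $2^L/(16L+20)$, then $\Prob(\hat s\ne s)\le1/4$. The initial
observation and the sampled successors carry no information about the signs. By Lemma \ref{lem:query}, the
expected number of calls before $u_0$ is at least $2^{L^2-L-1}$, on average and hence for some instance.
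Since $L=\lfloor(\log n)/18\rfloor$, the theorem follows for any $c_0<1/324$. \qed

\subsection{Proof of Theorem \ref{thm:cone}}
Let $q\ge4$ be the largest power of two with $q^{12}\le n$. Put $L=q/4$ and $\Lambda=64q^4$.

\paragraph{A tree of secrets.}
Take a tree of depth $L$ in which an internal node $v$ has the children $(v,j)$, $j\in\Fq\setminus\{0\}$. The
root gets a uniform secret $s\in\Fq$. Each internal node draws an independent uniform slope $b_v\in\Fq$, and
$s_{(v,j)}=s_v+jb_v$.

Now call a node exposed if it is a queried leaf or has at least two exposed children. The secret of any single
child is uniform given $s_v$. So the induction of Lemma \ref{lem:hide} shows that the law of the queried leaves
below an unexposed node does not depend on its secret. Exposing the root takes at least $2^L$ leaves. Thus $s$
is uniform conditionally on any run that reads fewer than $2^L$ leaves.

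\paragraph{The system.}
The modes are the nodes and an absorbing end mode. The chain moves to a uniform child, and from a leaf to the
end. The state is $x=(z,r)\in\R^{\Fq^2}\times\R^{\Fq}$, and the input is $u\in\R^{\Fq^2}$ with $u\ge0$. For
$j\in\Fq$ define $\Pi_j:\R^{\Fq^2}\to\R^{\Fq}$ by
\[
(\Pi_jz)_y=\sum_{(a,b):\,a+jb=y}z_{a,b} .
\]
For a non-root node $v$ with last index $j$, put $D_v(x)=\sum_{y\ne s_v}(\Pi_jz)_y$. The next state is
\[
x^+=\begin{cases}
\big(u,\ (\mathbf 1^\top u-\mathbf 1^\top z)\,e_0\big)&\text{at the root},\\
\big(u,\ \Pi_0u-\Pi_jz\big)&\text{at another internal node with last index }j,\\
0&\text{at a leaf and in the end mode}.
\end{cases}
\]
The stage cost is $|x|^2+|u|^2+\Lambda|r|^2$, with the extra term $\Lambda D_v(x)^2$ at a leaf $v$. Again a
call reveals at most one leaf secret.

With zero input, $|x_1|\le q|x_0|$ and $x_2=0$. Also $|D_v(x)|\le q|x|$. Hence
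$\bar P_i\preceq(1+q^2)(1+\Lambda+\Lambda q^2)I\preceq256q^8I\preceq nI$. Moreover $\|B_i\|^2\le1+q^2$ and the
dimensions are at most $q^2+q$. So the system belongs to $\cC(n)$.

Begin at the root with $x_0=(e_{(0,0)},0)$. The inputs $u=e_{(s_v,b_v)}$ keep $r=0$ and $D_v=0$. So the
constrained optimum is at most $2L+1\le q$.

\paragraph{The cost of a controller with few calls.}
Consider a controller of finite cost that makes at most $2^{L-1}$ expected calls before $u_0$ on every instance.
Expectations below include the random instance. Let $v_t$ be the node at time $t$, and for $t<L$ put
\[
W_t=\sum_{a\ne s_{v_t}}\sum_b(u_t)_{a,b}\ \ge0 .
\]
With probability at least $1/2$, fewer than $2^L$ leaves are read before $u_0$. Conditionally on such a run,
the mean of $W_0$ is
\[
(1-1/q)\,\mathbf 1^\top u_0\ge\tfrac12\,\mathbf 1^\top u_0\ge\tfrac12\big(1-\|r_1\|_1\big).
\]
Therefore $\E W_0\ge\frac14-\E\|r_1\|_1$.

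If $a\ne s_v$, the equation $a+jb=s_v+jb_v$ holds for at most one $j$. Put $\rho=1-1/(q-1)$. Since $u_t\ge0$ and
the next mode is uniform,
\[
\E D_{v_{t+1}}(x_{t+1})\ge\rho\,\E W_t\qquad(0\le t<L).
\]
The dynamics also give $W_t\ge D_{v_t}(x_t)-\|r_{t+1}\|_1$ for $1\le t<L$. Combining these inequalities with
$\rho^L\ge1-L/(q-1)\ge1/2$, we obtain
\[
\E\Big[D_{v_L}(x_L)+\sum_{t=1}^L\|r_t\|_1\Big]\ge\frac18 .
\]
The bracket is a sum of $1+Lq\le q^2$ scalar terms. By the Cauchy--Schwarz inequality, the expected cost is at
least
\[
\Lambda\,\E\Big[D_{v_L}(x_L)^2+\sum_{t=1}^L|r_t|^2\Big]\ge\frac{\Lambda}{64q^2}=q^2 .
\]
So the approximation factor of this controller is at least $q$. Equivalently, a factor below $q$ requires more
than $2^{q/4-1}$ expected calls on some instance. Since $q>n^{1/12}/2$, the theorem follows for any $c_1<1/12$.
\qed

\begin{thebibliography}{99}

\bibitem{Costa} O.~L.~V. Costa, M.~D. Fragoso and R.~P. Marques.
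\emph{Discrete-Time Markov Jump Linear Systems}. Springer, 2005.

\bibitem{SN} A.~Shapiro and A.~Nemirovski. On complexity of stochastic programming problems.
In \emph{Continuous Optimization}, Springer, 2005.

\bibitem{BRD} M.~Bhadu, S.~Rathod and A.~De. Global convergence using policy gradient methods for
model-free Markovian jump linear quadratic control. arXiv:2111.15228, 2021.

\bibitem{Fazel} M.~Fazel, R.~Ge, S.~M. Kakade and M.~Mesbahi. Global convergence of policy gradient
methods for the linear quadratic regulator. \emph{ICML}, 2018.

\bibitem{Porto} J.~P. Jansch-Porto, B.~Hu and G.~E. Dullerud. Policy optimization for Markovian jump
linear quadratic control: gradient-based methods and global convergence. arXiv:2011.11852, 2020.

\bibitem{Sattar} Y.~Sattar, Z.~Du, D.~Ataee Tarzanagh, L.~Balzano, N.~Ozay and S.~Oymak.
Identification and adaptive control of Markov jump systems: sample complexity and regret bounds.
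arXiv:2111.07018, 2021.

\bibitem{Hewer} G.~Hewer. An iterative technique for the computation of the steady state gains for
the discrete optimal regulator. \emph{IEEE Trans. Automatic Control}, 1971.

\bibitem{Krauth} K.~Krauth, S.~Tu and B.~Recht. Finite-time analysis of approximate policy iteration
for the linear quadratic regulator. \emph{NeurIPS}, 2019.

\bibitem{KMN} M.~Kearns, Y.~Mansour and A.~Y. Ng. A sparse sampling algorithm for near-optimal
planning in large Markov decision processes. \emph{Machine Learning}, 2002.

\bibitem{LanZhou} G.~Lan and Z.~Zhou. Dynamic stochastic approximation for multi-stage stochastic
optimization. \emph{Mathematical Programming}, 2021.

\bibitem{Grill} J.-B. Grill, O.~Darwiche Domingues, P.~M\'enard, R.~Munos and M.~Valko. Planning in
entropy-regularized Markov decision processes and games. \emph{NeurIPS}, 2019.

\bibitem{SyedWang} Y.~Syed and G.~Wang. Optimal randomized multilevel Monte Carlo for repeatedly
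nested expectations. \emph{ICML}, 2023.

\bibitem{ZhangJaillet} J.~Zhang and P.~Jaillet. Efficient online mirror descent stochastic
approximation for multi-stage stochastic programming. Preprint, 2025.

\bibitem{Reaiche} M.~M.~C.~R. Reaiche. A note on sample complexity of multistage stochastic programs.
\emph{Operations Research Letters}, 2016.

\bibitem{DyerStougie} M.~Dyer and L.~Stougie. Computational complexity of stochastic programming
problems. \emph{Mathematical Programming}, 2006.

\bibitem{Yan} X.~Yan, P.~Diaconis, P.~Rusmevichientong and B.~Van Roy. Solitaire: man versus machine.
\emph{NIPS}, 2004.

\bibitem{KahnHarris} H.~Kahn and T.~E. Harris. Estimation of particle transmission by random
sampling. \emph{National Bureau of Standards Applied Mathematics Series}, 1951.

\bibitem{Perdomo} J.~C. Perdomo, J.~Umenberger and M.~Simchowitz. Stabilizing dynamical systems via
policy gradient methods. \emph{NeurIPS}, 2021.

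\bibitem{Demanet} L.~Demanet and A.~Townsend. Stable extrapolation of analytic functions.
\emph{Foundations of Computational Mathematics}, 2019.

\bibitem{AA} S.~Aaronson and A.~Ambainis. Forrelation: a problem that optimally separates quantum
from classical computing. \emph{SIAM J. Computing}, 2018.

\bibitem{GS} U.~Girish and R.~Servedio. Forrelation is extremally hard. Preprint, 2025.

\bibitem{BV} E.~Bernstein and U.~Vazirani. Quantum complexity theory. \emph{SIAM J. Computing}, 1997.

\bibitem{ZKH} B.~Zhan, S.~Kimmel and A.~Hassidim. Super-polynomial quantum speed-ups for Boolean
evaluation trees with hidden structure. \emph{ITCS}, 2012.

\bibitem{JK} S.~Jeffery and S.~Kimmel. Quantum algorithms for graph connectivity and formula
evaluation. \emph{Quantum}, 2017.

\bibitem{AKP} A.~Andoni, R.~Krauthgamer and Y.~Pogrow. On solving linear systems in sublinear time.
\emph{ITCS}, 2019.

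\bibitem{Shamir} A.~Shamir. How to share a secret. \emph{Communications of the ACM}, 1979.

\bibitem{LFKN} C.~Lund, L.~Fortnow, H.~Karloff and N.~Nisan. Algebraic methods for interactive proof
systems. \emph{Journal of the ACM}, 1992.

\end{thebibliography}
\end{document}
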